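# Coordinated Beamforming for MISO Interference Channel: The Hardness of Improving on Max-Min Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a $K$-user multiple-input single-output (MISO) interference channel, the smallest user rate can be maximized in polynomial time. We ask whether an efficient algorithm can guarantee anything better. For all $0<a<b$ and $\epsilon\in(0,1)$, we show that two kinds of networks are NP-hard to distinguish. In the first, all but an $\epsilon$ fraction of the users can be given rate $b$ while the rest keep rate $a$. In the second, everyone can be given rate $a$, but the average rate never exceeds $a+\epsilon$. This holds with $O(1+\log(1/\epsilon))$ antennas per transmitter, and with two antennas under the Unique Games Conjecture.

Three further results hold for two antennas without that conjecture, using power budgets with polynomially many bits. First, among normalized utilities that are symmetric, monotone, concave and invariant under replication of the users, all except the min-rate are NP-hard to maximize. Second, the harmonic mean is NP-hard to approximate within $K^{1-\epsilon}$, whereas the max-min beamformers achieve ratio $K$. Third, unless NP $\subseteq$ BPP, this last bound persists under independent Rayleigh fading when the large-scale gains are worst case.

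**Index Terms**

MISO interference channel, coordinated beamforming, max-min fairness, hardness of approximation, Rayleigh fading.

## I. INTRODUCTION

Base stations that coordinate their beams must choose how to trade throughput against fairness. The max-min solution gives every user the largest common rate and can be found by convex optimization. Its drawback is that a few poorly placed users set the target for everybody. Other utilities, such as proportional fairness and the harmonic mean, are meant to let the remaining users do better.

Liu, Dai and Luo [1] proved that these two utilities, which lead to convex problems for single-antenna transmitters, are NP-hard to maximize with two antennas. They advised giving up on global optimality for utilities other than the min-rate. They also observed that their hard instances have positive measure.

Three questions remain. Is the min-rate the only tractable utility, or could a better one be designed? Can an approximation algorithm recover a useful part of the gain over the max-min solution? Does the hardness survive fading, which destroys the aligned channel vectors used in the reduction?

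This paper answers these questions for general networks.

1. It is NP-hard to raise the average rate noticeably above the max-min level, even when almost all users could be given an arbitrarily large constant rate at almost no cost to the others (Theorem 3.1). This holds for a constant number of antennas, and for two antennas under the Unique Games Conjecture (UGC). Under the same conditions, no algorithm beats the approximation constant of the max-min solution for any fair utility, as defined in Section II (Corollary 3.1).
2. With two antennas, every concave fair utility other than the min-rate is NP-hard (Theorem 3.2).
3. With two antennas, the best polynomial-time ratio for the harmonic mean is $K^{1-o(1)}$, and proportional fairness admits no ratio $2^{K^c}$, unless P = NP (Theorem 3.3).
4. Unless NP $\subseteq$ BPP, the harmonic mean bound also holds when every channel vector undergoes independent Rayleigh fading and only the large-scale gains are adversarial (Theorem 4.1).

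The common mechanism is the diversion of interference. A group of users can keep its interference inside the group and accept a modest rate. It can instead send the interference to other groups and obtain a high rate, provided those groups transmit at much higher power. Almost everybody obtains a high rate only if the interference can be routed, without cycles, into a few groups that absorb it.

### A. Related Work

For single-antenna transmitters, Luo and Zhang [2] showed that the sum-rate is NP-hard and that the other three standard utilities are tractable. The conic treatment of the min-rate appears in [3]. Boche and Schubert [4] studied the concave interference functions that arise from adaptive beams. Later work showed that the min-rate itself becomes NP-hard with several antennas at both ends of each link [5], [6], or with outage constraints [7]. See [8] for a survey. For our model, the closest results we know in the literature are those of [1], which concern exact optimization of specific utilities.

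In Theorem 3.1, the max-min solution plays the role that a random assignment plays for Håstad's approximation resistant constraint problems [9]. The proof starts from the hardness of independent set [11]–[13] or, under the UGC [10], from Svensson's theorem on feedback vertex sets [14]. A recent preprint [15] states constant-factor hardness for the latter problem without the UGC. We use [14] because we need its particular gap.

The other theorems use minimum-weight satisfying assignments of monotone circuits [16]–[18]. We need a stronger gap than those papers provide, so we prove it as a lemma. Its proof combines Umans's use of dispersers [19], Marx's conjunction over hash functions [20], and self-composition as in [16].

*Notation:* Logarithms are natural. We write $\mathbf h^\dagger$ for the Hermitian transpose, $\mathbf e_l$ for a coordinate vector, and $[M]=\{1,\dots,M\}$. Instances in reductions are assumed to be sufficiently large.

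## II. PROBLEM FORMULATION

There are $K$ transmitters with $L$ antennas each, and $K$ single-antenna receivers. The channel from transmitter $j$ to receiver $k$ is $\mathbf h_{jk}\in\mathbb C^L$. Our instances have unit noise and a common power budget $P$. The problem is

$$
\begin{aligned}
\max\quad & H(r_1,\dots,r_K)\\
\text{s.t.}\quad & r_k=\log(1+\mathrm{SINR}_k),\quad
\mathrm{SINR}_k=\frac{|\mathbf h_{kk}^\dagger\mathbf v_k|^2}{1+\sum_{j\ne k}|\mathbf h_{jk}^\dagger\mathbf v_j|^2},\\
&\|\mathbf v_k\|^2\le P,\quad 1\le k\le K .
\end{aligned}\tag{1}
$$

Except for the fading in Section IV, the data are rational numbers written in binary. As in [1], the arithmetic mean, geometric mean, harmonic mean and minimum of the rates are denoted by $H_1,H_2,H_3,H_4$.

*Definition 2.1:* A function $H$ on finite lists of nonnegative rates is a *fair utility* if it is symmetric and nondecreasing, is unchanged when the whole list is repeated any number of times, and satisfies $H_4\le H\le H_1$.

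The last condition is automatic for a symmetric, nondecreasing, concave utility normalized by $H(r,\dots,r)=r$. Examples of fair utilities are $H_1,\dots,H_4$, their convex combinations, and the power means

$$H^{(q)}=\Big(\frac1K\sum_k r_k^{-q}\Big)^{-1/q},\qquad q>0 .$$

An algorithm has *ratio* $\lambda$ if it always returns beamformers with utility at least $1/\lambda$ times the optimum. For $H_4$, problem (1) can be solved to any tolerance in polynomial time [1, Theorem 3.3]. We suppress this tolerance when quoting ratios for the max-min solution.

## III. COMPLEXITY ANALYSIS

### A. Diversion Systems

We first isolate the combinatorial problem behind all our reductions.

*Definition 3.1:* A *diversion system* is a set $V$ of $n$ nodes, each either *flexible* or *rigid*. Node $u$ has $\ell_u\ge1$ pairwise disjoint *outlets* $S_{u,1},\dots,S_{u,\ell_u}\subseteq V\setminus\{u\}$. The *width* is the maximum of $\ell_u+1$ over flexible nodes and $\ell_u$ over rigid nodes.

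A set $C\subseteq V$ is *absorbing*, with depth $D$, if there is a rank function $\rho:V\to\{0,\dots,D\}$ that vanishes exactly on $C$, such that every $u\notin C$ has an outlet whose nodes all have rank below $\rho(u)$. One can always take $D=n$.

The next lemma realizes a diversion system as a network. Its proof is in Appendix A.

*Lemma 3.1:* Suppose we are given a system of width at most $L$, an integer $D\le n$, rationals $0<\zeta\le\alpha\le\beta$ and $0<\eta\le1/20$, and a prime $m_u\ge\eta^{-4}$ for each node. Put

$$K=\sum_u m_u,\quad G=\Big\lceil\frac{2L^2}{\eta\zeta}\Big\rceil,\quad \Lambda=\Big\lceil\frac{\beta(1+KG^2)}{\eta}\Big\rceil,\quad P=\Lambda^{D+1}.\tag{2}$$

In time polynomial in $K$, $L$ and the length of the data, one can construct a real $L$-antenna network with a block of $m_u$ users for each node $u$ and the following properties.

(a) If a set $C$ of flexible nodes is absorbing with depth $D$, then some beamformers give SINR at least $\alpha$ to all users, and at least $\beta$ to all users outside the blocks of $C$.

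(b) For all feasible beamformers there is an absorbing set $C$ with the following property. In each block $u$, some set of at least $(1-2\eta)m_u$ users has average SINR at most $(1+10\eta)\theta_u$, where

$$\theta_u=\begin{cases}\beta,&u\notin C,\\ \alpha,&u\in C\text{ flexible},\\ \zeta,&u\in C\text{ rigid}.\end{cases}$$

(c) No rate exceeds $r_{\max}=\log(1+LP)$.

By (b), (c) and Jensen's inequality, the average rate in block $u$ is at most

$$\log(1+\theta_u)+\eta(10+2r_{\max}).\tag{3}$$

We use two families of hard systems, constructed in Appendices B and C.

*Lemma 3.2:* Fix $\epsilon,\delta\in(0,1)$ and let $w=\lceil4\log(1/\epsilon)\rceil$. For systems of width $w+1$ in which every node is flexible, it is NP-hard to distinguish:

- YES: some set of at most $\epsilon n$ nodes is absorbing with depth $w$.
- NO: every absorbing set has at least $(1-\delta)n$ nodes.

Under the UGC, the same holds for width two, with depth $n$ in the YES case.

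*Lemma 3.3:* Fix $\epsilon\in(0,1/10]$. For systems of width two with $N$ flexible nodes and $T$ rigid nodes, where $N\le T\le N^{1+\epsilon}$, it is NP-hard to distinguish:

- YES: some set of at most $N^\epsilon$ flexible nodes is absorbing.
- NO: every absorbing set has at least $(1-\epsilon)N$ nodes.

In these systems all flexible nodes have the same nonempty outlet. Each rigid node has either one nonempty outlet or two singleton outlets.

### B. Improving on the Max-Min Solution

Our first theorem concerns the achievable rates themselves, so it applies to many utilities at once.

*Theorem 3.1 (Approximation Resistance):* Fix $0<a<b$ and $\epsilon\in(0,1)$. Consider networks in which all users can simultaneously achieve rate $a$. For every fixed $L\ge\lceil4\log(1/\epsilon)\rceil+1$, it is NP-hard to distinguish the following cases, even with polynomially bounded data.

- YES: some beamformers give every user rate at least $a$, and give at least $(1-\epsilon)K$ users rate at least $b$.
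- NO: all beamformers have average rate at most $a+\epsilon$.

Under the UGC, the two cases are NP-hard to distinguish for every fixed $L\ge2$.

*Proof:* Choose rationals $\alpha\le\beta$ with

$$a\le\log(1+\alpha)\le a+\epsilon/4,\qquad \log(1+\beta)\ge b .$$

Choose $\delta\in(0,1)$ with $\delta\log(1+\beta)\le\epsilon/4$, and take a system from Lemma 3.2. Apply Lemma 3.1 with $\zeta=\alpha$, $\eta=n^{-2}$, the depth $D$ given by Lemma 3.2, and a common prime block size in $[n^8,2n^8]$.

The whole node set is absorbing, so rate $a$ is always achievable. A YES system gives a YES network by Lemma 3.1(a).

For a NO system, the set $C$ in Lemma 3.1(b) omits at most a $\delta$ fraction of the blocks. By (2), $r_{\max}=O(n\log n)$, so the last term of (3) tends to zero. The average rate is therefore at most

$$\log(1+\alpha)+\delta\log(1+\beta)+o(1)\le a+\epsilon .$$

When $D=w$ is constant, all numerators and denominators in the construction can be taken polynomial in $n$. ■

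For a fair utility $H$, define $\lambda_H=\sup H(\mathbf r)/\min_k r_k\in[1,\infty]$, where the supremum is over all lists of positive rates.

*Corollary 3.1 (All Fair Utilities):* If $\lambda_H$ is finite, the max-min solution has ratio $\lambda_H$ for $H$. For every fair $H$ and every constant $1\le\lambda<\lambda_H$, achieving ratio $\lambda$ is NP-hard for some fixed $L$ depending on $H$ and $\lambda$. Under the UGC, it is NP-hard for $L=2$.

*Proof:* Let $r^*$ be the max-min rate. Every achievable list has minimum at most $r^*$. Raising its small entries to any $r'>r^*$ shows that its utility is at most $\lambda_Hr'$. The max-min solution has utility at least $r^*$, which proves the first claim.

Now choose a positive list $\mathbf r$, of length $K_0$ and minimum $a$, with $H(\mathbf r)>\lambda a$. Take $b>\max_k r_k$, and take $\epsilon<1/K_0$ such that $H(\mathbf r)>\lambda(a+\epsilon)$.

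Repeat the YES list of Theorem 3.1 $K_0$ times, and repeat $\mathbf r$ $K$ times. After sorting, the first list dominates the second. Hence the YES optimum is at least $H(\mathbf r)$. Since $H\le H_1$, an algorithm with ratio $\lambda$ returns an average rate of at least $H(\mathbf r)/\lambda>a+\epsilon$. This is impossible in the NO case. ■

The NO bound is linear in the rates, so it also holds for time sharing among feasible beamformers. Multiple antennas are essential to the theorem. For $L=1$, maximizing $H_2$ is a convex problem [2], and it separates the two cases whenever $a^\epsilon b^{1-\epsilon}>a+\epsilon$.

### C. Maximization of a Concave Utility

For concave utilities, two antennas suffice without the UGC.

*Theorem 3.2 (Dichotomy):* Fix $L\ge2$, and let $H$ be a fair utility that is concave for each $K$. Either $H=H_4$, or it is NP-hard to solve (1) within additive error $1/K$.

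*Proof:* Suppose $H(\mathbf r)>\min_k r_k$ for a list $\mathbf r$ of length $K_0$. Choose a rational $\alpha>0$ such that $a=\log(1+\alpha)$ lies strictly between these two numbers. Raise all entries below $a$ to $a$, and put

$$b_0=\max_k r_k,\qquad \kappa=\frac{H(\mathbf r)-a}{b_0-a}>0 .$$

For $b\in(a,b_0]$, take the convex combination of $\mathbf r$ and $(a,\dots,a)$ whose largest entry is $b$. By concavity, its utility is at least $a+\kappa(b-a)$. By the replication argument above, the same bound holds for every list whose entries are all at least $a$, with at most a $1/K_0$ fraction below $b$.

Take a system from Lemma 3.3 with $\epsilon=\min\{1/10,\kappa/4\}$. Apply Lemma 3.1 with

$$\beta=\alpha+n^{-3},\quad\zeta=\alpha/2,\quad\eta=n^{-5},\quad D=n .$$

Give rigid blocks a prime size $m\in[n^{20},2n^{20}]$, and flexible blocks a prime size $m'\in[n^2m,2n^2m]$. Let $b=\log(1+\beta)$. Then $b-a=\Theta(n^{-3})$, and the last term of (3) is $o(b-a)$.

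In the YES case, the absorbing blocks hold at most an $N^{\epsilon-1}$ fraction of the users. The optimum is thus at least $a+\kappa(b-a)$.

In the NO case, fix any beamformers, and let $z$ be the number of rigid nodes in the resulting set $C$. At most $\epsilon N+z$ flexible nodes lie outside $C$. By (3),

$$\sum_k(r_k-a)\le(b-a)\big[nm+(\epsilon N+z)m'\big]-zm\big[a-\log(1+\zeta)\big]+o\big(K(b-a)\big).$$

Since $(b-a)m'=O(m/n)$, the terms containing $z$ have a nonpositive sum. Also $nm\le K/n$ and $Nm'\le K$. The average rate is therefore at most $a+(\kappa/4+o(1))(b-a)$.

Finally, $1/K=o(b-a)$ and $H\le H_1$. The average rate of a solution with error at most $1/K$ thus separates the two cases. ■

### D. Maximization of the Harmonic Mean and Proportional Fairness Utilities

Since $H_4\le H^{(q)}\le K^{1/q}H_4$, the max-min solution has ratio $K^{1/q}$ for $H^{(q)}$. This exponent is optimal.

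*Theorem 3.3 (Power Mean and Proportional Fairness Utilities):* Fix $L\ge2$, $q>0$, $\epsilon\in(0,1)$ and a positive integer $c$. It is NP-hard to approximate $H^{(q)}$ within $K^{(1-\epsilon)/q}$. In particular, it is NP-hard to approximate the harmonic mean within $K^{1-\epsilon}$. It is also NP-hard to approximate $H_2$ within $2^{K^c}$.

*Proof:* Use Lemma 3.3 with parameter $\epsilon'=\epsilon/10$, and Lemma 3.1 with $\eta=1/20$, $\beta=1$ and $D=n$. Give rigid blocks a fixed prime size $m\ge20^4$. Give flexible blocks a prime size between $10m\lceil T/N\rceil$ and twice that number. At least $0.9K$ users then lie in flexible blocks. The number $K$ does not depend on $\alpha$ or $\zeta$, which we choose below.

In the YES case, all users can have SINR at least $\alpha$ while all but $K^{3\epsilon'}$ have SINR at least one.

In the NO case, all beamformers satisfy one of two alternatives:

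$$\text{some user has SINR}\le1.5\zeta,\quad\text{or at least }K/3\text{ users have SINR}\le3\alpha.\tag{4}$$

The first holds if $C$ contains a rigid node. Otherwise $C$ contains at least $0.9N$ flexible nodes. By Markov's inequality, at least a $0.45$ fraction of each of their blocks has SINR at most $3\alpha$, and $0.45\cdot0.9\cdot0.9>1/3$.

For $H^{(q)}$, take $\alpha=K^{-\lceil1/q\rceil}$ and $\zeta=\alpha^2$. Recall that $x/2\le\log(1+x)\le x$ on $[0,1]$. In the YES case,

$$\sum_k r_k^{-q}\le2^q\big(K^{3\epsilon'}\alpha^{-q}+K\big)\le2^{q+1}K^{3\epsilon'}\alpha^{-q},$$

so the optimum is $\Omega(\alpha K^{(1-3\epsilon')/q})$. In the NO case, either alternative in (4) gives $H^{(q)}=O(\alpha)$.

For $H_2$, take $\alpha=2^{-K^{c+1}}$ and $\zeta=\alpha^K$. Then $r_{\max}$ is polynomial in $K$. The YES optimum is at least $\alpha^{1/4}/2$. By (4), the NO optimum is $O(\alpha^{1/3}r_{\max})$. Their ratio exceeds $2^{K^c}$ by an unbounded factor. ■

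Table I summarizes the status for two or more antennas.

**TABLE I. Status of problem (1) for fixed $L\ge2$, assuming P ≠ NP**

| Utility | Status in [1] | This paper |
|---|---|---|
| Min-rate | Polynomial time | The only tractable concave fair utility |
| Harmonic mean | NP-hard | Best ratio $K^{1-o(1)}$ |
| Proportional fairness | NP-hard | No ratio $2^{K^c}$ |
| Arbitrary fair $H$ | Not treated | No constant ratio below $\lambda_H$, under the UGC |

## IV. RAYLEIGH FADING CHANNELS

Now let $\mathbf h_{jk}=A_{jk}\mathbf g_{jk}$. The rational amplitudes $A_{jk}\ge0$ and the budget $P$ form the instance. The vectors $\mathbf g_{jk}\sim\mathcal{CN}(\mathbf 0,\mathbf I_L)$ are independent. An algorithm may read as many digits of them as its running time allows.

*Theorem 4.1 (Rayleigh Fading):* Fix $L\ge2$, $\epsilon\in(0,1)$ and $p>0$. Unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm achieves ratio $K^{1-\epsilon}$ for the harmonic mean with probability at least $p$ on every instance. The probability is over the fading and the algorithm's random choices.

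*Proof:* Take a system from Lemma 3.3 with parameter $\epsilon'=\epsilon/10$. Add a rigid node $o$ whose outlet is the common outlet of the flexible nodes, and replace their outlet by $\{o\}$. This does not change which sets of flexible nodes are absorbing. Let $n$ count the nodes of the new system.

*Construction.* Give each node a group of $L$ users. Give each flexible node one further user, its *partner*. Thus $K=Ln+N=O(N^{1+\epsilon'})$. Set

$$\alpha=K^{-2},\quad X=K^{L+2},\quad G=2LKX,\quad\Lambda=2K^3G^2X^2,\quad P=\Lambda^{n+2}.$$

Every direct amplitude is $\sqrt\alpha$. A transmitter has nonzero cross amplitudes only to the following *victims*.

- For a rigid node with one outlet, the victims are all users in the groups of that outlet, with amplitude $G$.
- For a rigid node with outlets $\{u'\}$ and $\{u''\}$, they are $L-1$ users of group $u'$ and one user of group $u''$, with amplitude $G$.
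- For a flexible node, they are $L-1$ users of group $o$, with amplitude $G$, and the node's partner, with amplitude one.
- For a partner, they are the $L$ users of its group, with amplitude one.

Consider the $f$ fading vectors from transmitter $j$ to its own receiver and its victims. Let $X_j\ge1$ be the least number that bounds their squared norms, and also the inverse squared smallest singular value of every matrix formed from $L$ of them. We use two consequences:

- Transmitter $j$ can null any $L-1$ or fewer victims with a unit beam $\mathbf v$ satisfying $|\mathbf g_{jj}^\dagger\mathbf v|^2\ge1/X_j$.
- For any $L$ victims and any $\mathbf v$, the sum of $|\mathbf g_{jk}^\dagger\mathbf v|^2$ over those victims is at least $\|\mathbf v\|^2/X_j$.

In a square complex Gaussian matrix, the squared distance of a column from the span of the others is exponential with mean one. The squared smallest singular value is at least the least such squared distance divided by $L$. Union and Markov bounds therefore give $\Pr(X_j>x)\le2L^2f^L/x$ for $x\ge1$. With probability $1-O(1/K)$, all $X_j$ are at most $X$, and we assume this below.

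For a flexible node $u$, let $Y_u$ be the largest $X_j$ over its group and partner. These transmitters have $f=L+1$, so $\Pr(Y_u>y)=O(1/y)$.

*YES case.* Fix an absorbing set $C$ of at most $N^{\epsilon'}$ flexible nodes, with rank function $\rho$. With probability $1-o(1)$, $Y_u\le K^{2\epsilon'}$ for all $u\in C$.

The users of group $u$ transmit with power $p_u=\Lambda^{n+2-\rho(u)}$. A partner uses power $p_u$ if $u\in C$, and power $\Lambda$ otherwise. Groups in $C$ null their victims in $o$, and the other flexible groups null their partners. A rigid group with two outlets keeps one of smaller rank and nulls its victims in the other. All remaining transmitters use matched beams.

A user of a group $u\notin C$ hears only interferers with power at most $p_u/\Lambda$. Its SINR is at least $\alpha\Lambda/(2KG^2X^2)=1$. The partner of such a group hears only noise and also has SINR at least one.

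For $u\in C$, the group and its partner see interference plus noise at most $(LY_u+1)p_u$. Their SINRs are thus at least $\alpha/(2LY_u^2)$. Hence $\sum_k1/r_k=O(K^{5\epsilon'}/\alpha)$, and

$$H_3=\Omega(\alpha K^{1-5\epsilon'}).\tag{5}$$

*NO case.* By Markov's inequality, with probability $1-o(1)$ at most $N/4$ flexible nodes have $Y_u>K^{\epsilon'}$. Fix any beamformers. If some SINR is at most $\alpha/K$, then $H_3\le\alpha$. Assume this does not happen.

Let $t_u$ be the largest interference plus noise in group $u$, attained by user $k$. Its SINR exceeds $\alpha/K$, so $\|\mathbf v_k\|^2>t_u/(KX)$. Therefore

$$\|\mathbf v_k\|^2/X_k>2Lt_u/G^2.\tag{6}$$

Among any $L$ victims of $k$ with amplitude $G$, one consequently receives more than $t_u$. So every rigid node has an outlet whose nodes all have larger $t$.

Let $C$ be the set of flexible nodes with $t_u\ge t_o$. Ranking the other nodes by decreasing $t$ shows that $C$ is absorbing. Thus $|C|\ge0.9N$.

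Take $u\in C$, its user $k$ as above, and its partner $k'$. Each victim of $k$ in $o$ receives at most $t_u$. By (6), $k'$ then receives interference at least $\|\mathbf v_k\|^2/(2Y_u)$. Also $t_u\ge\|\mathbf v_{k'}\|^2/(LY_u)$. Multiplying the two SINRs gives

$$\mathrm{SINR}_k\,\mathrm{SINR}_{k'}\le2L\alpha^2Y_u^4 .$$

At least $N/2$ users therefore have rate $O(\alpha K^{2\epsilon'})$, and

$$H_3=O(\alpha K^{3\epsilon'}).\tag{7}$$

*Decision.* The ratio of (5) to (7) is $\Omega(K^{1-8\epsilon'})$, which exceeds $K^{1-\epsilon}$ by an unbounded factor. Sample the fading, run the supposed algorithm, and accept if its harmonic mean is at least $\alpha K^{4\epsilon'}$. Polynomially many digits suffice to evaluate this up to a factor of two, and they can be sampled with negligible statistical error. The acceptance probability is at least $p-o(1)$ in the YES case and $o(1)$ in the NO case. Repetition gives NP $\subseteq$ BPP. ■

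## V. CONCLUSION

Unless P = NP, the min-rate is the only concave fair utility that can be maximized efficiently with two antennas. The max-min solution also has the best possible approximation exponent for every power mean of negative order. For the harmonic mean, Rayleigh fading does not improve this exponent unless NP $\subseteq$ BPP.

Our gains do not come from a planar path-loss model, and Theorems 3.2, 3.3 and 4.1 use exponentially large power budgets. Better guarantees may therefore be possible under assumptions on geometry or dynamic range. We have not removed the UGC from the two-antenna case of Theorem 3.1.

## APPENDIX A
## PROOF OF LEMMA 3.1

The interference within a block follows the quadratic residues modulo a prime $m$. For $\mathbf s\in\mathbb R_+^m$ and $y\in\mathbb Z_m$, let $\Sigma_y^+$ be the sum of $s_x$ over those $x$ for which $y-x$ is a nonzero square. Define $\Sigma_y^-$ in the same way for nonsquares.

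*Claim 1:* If $m\ge\eta^{-4}$, there are a set $O$ with $|O|\ge(1-2\eta)m$ and a number $\sigma\ge\sum_{y\in O}s_y$ such that $\Sigma_y^\pm\ge(1-2\eta)\sigma/2$ for all $y\in O$.

To prove the claim, let $\tau$ be the $\lceil\eta m\rceil$-th largest entry of $\mathbf s$. Put $s'_x=\min\{s_x,\tau\}$ and $\sigma=\sum_xs'_x$. Then $\sigma\ge\eta m\tau$, and in particular $\tau\le\eta\sigma$.

Let $\chi$ be the quadratic character. The Paley matrix $Q_{yx}=\chi(y-x)$ satisfies $\mathbf Q^T\mathbf Q=m\mathbf I-\mathbf 1\mathbf 1^T$. Hence

$$\|\mathbf Q\mathbf s'\|^2\le m\tau\sigma\le\sigma^2/\eta .$$

At most $\eta^{-3}\le\eta m$ indices have $|(\mathbf Q\mathbf s')_y|>\eta\sigma$, and fewer than $\eta m$ have $s_y>\tau$. Let $O$ consist of the remaining indices. The claim follows from

$$\Sigma_y^\pm\ge\tfrac12\big(\sigma-s'_y\pm(\mathbf Q\mathbf s')_y\big).$$

*Construction.* Index the users of block $u$ by $\mathbb Z_{m_u}$. Each transmitter has one antenna for each outlet $l=1,\dots,\ell_u$. If $u$ is flexible, it also has a *local* antenna, numbered zero. Unused antennas have zero gains. Let $\mathbf 1_u$ be the vector with ones on the used antennas.

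Put $d_u=(m_u-1)/2$. Choose nonnegative rationals $g_u,g'_u$ with

$$\frac{1-2\eta}{\beta}\le d_ug_u^2\le\frac{1-\eta}{\beta},\qquad
(1-2\eta)\Big(\frac1\alpha-\frac1\beta\Big)\le d_u(g_u')^2\le(1-\eta)\Big(\frac1\alpha-\frac1\beta\Big).$$

The channel from transmitter $x$ of block $u$ is:

- $\mathbf 1_u$ to its own receiver;
- $g_u\mathbf 1_u$ to receiver $y$ of the same block, if $y-x$ is a nonzero square;
- $g'_u\mathbf e_0$ to receiver $y$ of the same block, if $y-x$ is a nonsquare and $u$ is flexible;
- $G\mathbf e_l$ to every receiver in the blocks of $S_{u,l}$;
- zero otherwise.

All receivers of block $u$ see the same noise plus interference from other blocks. Denote this quantity by $t_u$. Part (c) follows from $|\mathbf 1_u^\dagger\mathbf v|^2\le LP$.

*Part (a).* Every user of block $u$ transmits on one antenna with power $p_u=\Lambda^{D+1-\rho(u)}\ge\Lambda$. It uses the local antenna if $u\in C$, and the antenna of an outlet of smaller rank otherwise.

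Interference from other blocks comes only from higher ranks. Hence

$$t_u\le1+KG^2p_u/\Lambda\le\eta p_u/\beta .$$

Interference within the block is at most $(1-\eta)p_u/\alpha$ if $u\in C$, and at most $(1-\eta)p_u/\beta$ otherwise. This gives the stated SINRs.

*Part (b).* Let $C$ consist of the nodes $u$ such that $G^2|v_{x,l}|^2\le t_u$ for all users $x$ of block $u$ and all $1\le l\le\ell_u$. If $u\notin C$, some outlet of $u$ has $t_{u'}>t_u$ at all its nodes $u'$. Ranking the nodes outside $C$ by decreasing $t_u$ shows that $C$ is absorbing.

Fix a block $u$. Let $s_x=|\mathbf 1_u^\dagger\mathbf v_x|^2$, and take $O$ and $\sigma$ from Claim 1. If $\sigma=0$, all users in $O$ have zero SINR, so assume $\sigma>0$. Write $I_y$ for the total interference plus noise at receiver $y$.

If $u\in C$ is rigid, then $s_y\le L^2t_u/G^2\le\zeta t_u$. Every SINR in the block is at most $\zeta$.

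If $u\notin C$, then $I_y\ge g_u^2\Sigma_y^+$.

If $u\in C$ is flexible, then

$$s_x\le(1+\eta)|v_{x,0}|^2+(1+1/\eta)L^2t_u/G^2\le(1+\eta)|v_{x,0}|^2+\zeta t_u .$$

Since $d_u(g_u')^2\zeta\le\zeta/\alpha\le1$, the term $t_u$ in $I_y$ covers the accumulated error. Thus

$$I_y\ge\frac{g_u^2\Sigma_y^++(g_u')^2\Sigma_y^-}{1+\eta}.$$

In both of the last two cases, Claim 1 gives

$$I_y\ge\frac{(1-2\eta)^2\sigma}{(1+\eta)m_u\theta_u}\qquad\text{for all }y\in O .$$

Since $\sum_{y\in O}s_y\le\sigma$, the average SINR on $O$ is at most $\theta_u(1+\eta)/(1-2\eta)^3$. For $\eta\le1/20$, this is at most $(1+10\eta)\theta_u$. ■

## APPENDIX B
## PROOF OF LEMMA 3.2

We use the following consequence of [11]–[13]. For every $\delta'>0$, it is NP-hard to distinguish graphs with an independent set containing at least a quarter of the vertices from graphs in which every independent set contains at most a $\delta'$ fraction.

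Take such a graph, with vertex set $U$ and $\delta'=\delta/w$. The nodes of the system are the tuples $x\in U^w$, all flexible. For $1\le i\le w$, let

$$S_{x,i}=\{y\in U^w:\ y_j=x_j\text{ for all }j<i,\ \text{and }y_i\text{ is adjacent to }x_i\}.$$

These outlets are disjoint, because the tuples in $S_{x,i}$ first differ from $x$ in coordinate $i$.

Suppose $I$ is an independent set with $|I|\ge|U|/4$. Let $C$ consist of the tuples with no coordinate in $I$. Its density is at most $(3/4)^w\le\epsilon$. For $x\notin C$, let $i$ be the first index with $x_i\in I$, and set $\rho(x)=w+1-i$. No tuple in $S_{x,i}$ has any of its first $i$ coordinates in $I$, so all have smaller rank. Thus $C$ is absorbing with depth $w$.

In the other case, let $C$ be any absorbing set. For a prefix $\pi$, let $\rho^*(\pi)$ be the largest rank of a tuple beginning with $\pi$. If $x\notin C$ and its outlet $i$ has smaller ranks, then

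$$\rho^*(x_1,\dots,x_i)>\rho^*(x_1,\dots,x_{i-1},y)\quad\text{for every neighbor }y\text{ of }x_i .$$

For fixed $x_1,\dots,x_{i-1}$, the vertices $x_i$ with this property form an independent set. Summing over $i$, at most a $w\delta'=\delta$ fraction of the tuples lie outside $C$.

For width two, we use [14, Theorem 1.1]. Under the UGC, for all $\epsilon,\delta>0$, it is NP-hard to distinguish digraphs with a feedback vertex set of density at most $\epsilon$ from digraphs whose feedback vertex sets all have density at least $1-\delta$. Make every vertex flexible, with its out-neighborhood as its only outlet. The absorbing sets are then exactly the feedback vertex sets. ■

## APPENDIX C
## PROOF OF LEMMA 3.3

Let $\varphi$ be a 3-SAT formula on $\nu$ variables. We identify an input of a circuit with the set of its true positions.

*Claim 2:* There is an absolute constant $c_1$ with the following property. For fixed $\epsilon,\delta\in(0,1)$ and large $\nu$, one can construct in polynomial time a monotone circuit $\Phi$, with $M\ge\nu$ inputs and at most $M^{c_1}$ gates, such that:

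1. if $\varphi$ is satisfiable, then $\Phi$ accepts a set of size at most $M^\epsilon$;
2. otherwise, $\Phi$ accepts only sets of size at least $(1-\delta)M$.

*Live strings.* We use the extractors of [21]. There is an absolute constant $c_0$ such that, for $2\mu\le\nu+1$, there is a polynomial-time computable map

$$E:\{0,1\}^{\nu+1}\times\{0,1\}^d\to\{0,1\}^\mu,\qquad 2^d\le((\nu+1)/\delta)^{c_0},$$

with the following property. If its first argument has min-entropy at least $2\mu$ bits and its second is independent and uniform, then its output is within statistical distance $\delta$ of uniform.

Let $M=2^\mu$ be the least power of two that is at least $\nu^{(3c_0+1)/\epsilon}$. Pad each binary string $x$ of length at most $\nu$ to $x10\cdots0$, of length $\nu+1$. Let $\Gamma(x)\subseteq[M]$ be the set of values of $E$ on this padded string. Then $1\le|\Gamma(x)|\le\nu^{3c_0}$. Moreover, the sets $\Gamma(x)$ of any $M^2$ distinct strings cover at least $(1-\delta)M$ elements.

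Given $Z\subseteq[M]$, call $x$ *live* if $\Gamma(x')\subseteq Z$ for every nonempty prefix $x'$ of $x$, including $x$ itself. Let $A_i$ be the set of live strings of length $i$. Call $Z$ *small* if $|Z|<(1-\delta)M$. If $Z$ is small, then $|A_i|<M^2$ for every $i$.

*Hash tables.* Choose a prime $p$ with $\nu M^4<p\le2\nu M^4$. For $s\in\mathbb Z_p$, define $h_s(x)=\sum_jx_js^j\bmod p$. Two distinct strings of equal length collide for at most $\nu$ values of $s$. Hence, if $Z$ is small, then for each $i$ some $h_s$ is injective on $A_i$.

The circuit has gates $B_i[s,y,j,c]$, for $s,y\in\mathbb Z_p$, $1\le j\le i\le\nu$ and $c\in\{0,1\}$. Their intended meaning is

$$\text{“some }x\in A_i\text{ has }h_s(x)=y\text{ and }x_j=c.\text{”}$$

Write $B_i[s,y]$ for the vector of these $2i$ gates.

Suppose a predicate $f(x,Z)$ has a circuit in which negations are applied only to functions of $x$. De Morgan's laws give a monotone circuit $f^+$, of proportional size, that computes $f$ from $Z$ and the $2i$ indicators $[x_j=c]$. Define the monotone expression

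$$\langle f\rangle_i=\bigwedge_{s}\bigvee_{y}\Big(\big(B_i[s,y,1,0]\vee B_i[s,y,1,1]\big)\wedge f^+(B_i[s,y],Z)\Big).$$

It has two properties.

(i) Suppose each gate of $B_i$ is at least its intended value, and some $x\in A_i$ satisfies $f$. Then $\langle f\rangle_i=1$, because for each $s$ the term $y=h_s(x)$ is true by monotonicity.

(ii) Suppose $Z$ is small and $B_i$ has exactly its intended values. Then $\langle f\rangle_i=1$ only if some $x\in A_i$ satisfies $f$. Indeed, for an injective $h_s$, each vector $B_i[s,y]$ is either zero or the indicator vector of one live string.

Now set $B_{i+1}[s,y,j,c]=\langle f\rangle_i$, where

$$f(x,Z)=\bigvee_{e\in\{0,1\}}\Big([h_s(xe)=y]\wedge[(xe)_j=c]\wedge\bigwedge_{z\in[M]}\big([z\notin\Gamma(xe)]\vee[z\in Z]\big)\Big).$$

Define $B_1$ directly by this formula with $x$ empty. By induction, every gate is at least its intended value, with equality whenever $Z$ is small. Finally, put

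$$\Phi(Z)=\langle\varphi\rangle_\nu\ \vee\bigwedge_{z\in[M]}[z\in Z].$$

If $x$ satisfies $\varphi$, then $\Phi$ accepts the union of the sets $\Gamma(x')$ over its nonempty prefixes. This union has size at most $\nu^{3c_0+1}\le M^\epsilon$. If $\varphi$ is unsatisfiable, then by (ii) $\Phi$ rejects every small set.

Since $1/\delta\le\nu\le M$, the size of $\Phi$ is bounded by a fixed power of $M$. This proves Claim 2.

Since $\Phi(\emptyset)=0$ and $\Phi([M])=1$, all constants can be eliminated from the circuit. We may assume that its output is a gate, that AND gates have one or two arguments, and that OR gates have two distinct arguments.

*Composition.* Fix an integer $w>c_1/\epsilon$, and apply Claim 2 with $\delta=\epsilon/w$. Build layers $0,\dots,w$, each with $N=M^w$ positions indexed by $[M]^w$. Layer zero consists of inputs. Position $x$ of layer $i\ge1$ is the output of its own copy of $\Phi$. That copy reads the $M$ positions of layer $i-1$ obtained by varying coordinate $i$ of $x$. The total number $T$ of gates satisfies

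$$N\le T\le wNM^{c_1}\le N^{1+\epsilon}.$$

Suppose $\Phi(Z)=1$ with $|Z|\le M^\epsilon$, and turn on the inputs $Z^w$. By induction, position $x$ of layer $i$ is true whenever $x_{i+1},\dots,x_w\in Z$. Thus at most $N^\epsilon$ inputs make the whole last layer true.

Suppose instead that $\varphi$ is unsatisfiable. Force a set $C$ of inputs and gates to be true, and set all other inputs to false. Let $n_i$ count the true positions of layer $i$. For $i\ge1$, let $z_i$ count the forced gates in the copies belonging to that layer.

A true position whose copy has no forced gate reads at least $(1-\delta)M$ true positions. Each position of layer $i-1$ is read by exactly $M$ copies. Hence $(1-\delta)(n_i-z_i)\le n_{i-1}$. If the last layer is entirely true, iteration gives

$$|C|=n_0+\sum_{i=1}^wz_i\ge(1-\delta)^wN\ge(1-\epsilon)N.\tag{8}$$

*The diversion system.* Make each input a flexible node whose outlet is the last layer. Make each gate a rigid node. An AND gate has one outlet, consisting of its arguments. An OR gate has one singleton outlet for each argument. The width is two.

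If $\varphi$ is satisfiable, then $Z^w$ is absorbing. To see this, rank the true gates first, in evaluation order. Then rank the remaining inputs, and finally the remaining gates in evaluation order.

If $\varphi$ is unsatisfiable, let $C$ be absorbing. If $C$ contains all inputs, then $|C|\ge N$. Otherwise, take an input outside $C$ of least rank. By induction on rank, every node of smaller rank is true when $C$ is forced. This includes the whole last layer, so (8) applies. ■
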